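# PROCESSOR THRESHOLDS FOR MINIMIZING SMOOTH CONVEX FUNCTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A convex function of $d$ variables is to be minimized to accuracy $\varepsilon$ by a machine that evaluates the function and its gradient exactly at $p$ points per round. The function has a minimizer in the unit ball, and its derivatives of all positive orders are bounded by one on the ball of radius three. Only rounds of evaluations are counted.

For each integer $s\ge1$ and small $\varepsilon$, the optimal number of rounds is shown to be $\varepsilon^{-1/(3s-1)}$, up to one logarithmic factor, throughout the range

$$d^{2s-3}\le p\le \varepsilon^{C}d^{2s-1},$$

where $C$ depends only on $s$. Thus, when $d$ exceeds a sufficiently large power of $1/\varepsilon$, the exponent changes only as $p$ nears $d,d^3,d^5,\dots$. The lower bound holds for randomized algorithms and is attained on convex polynomials of degree $2s$. For $s\ge2$ it also holds for arbitrary linear measurements of the coefficients. In particular, exact minimization of these polynomials in a bounded number of rounds requires order $d^{2s-1}$ processors, which is enough to recover every coefficient.

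## INTRODUCTION

Straeter (ref. 1) proposed using $p$ simultaneous gradient evaluations to build a variable metric. He proved that, barring a breakdown of the update, a strongly convex quadratic is minimized in one cycle when $p$ equals the dimension. The underlying question is how much faster a smooth function can be minimized with a given degree of parallelism. His theorem also raises two specific questions. Are processors beyond the first $d$ useful? What replaces the number $d$ when the function is a polynomial of higher degree?

The known parallel lower bounds (refs. 2 to 5) concern a fixed finite order of smoothness. They conceal directions by making the function locally independent of them, which cannot be done with a polynomial. They also do not distinguish one power of $d$ from another. Chains of even powers occur in the lower bounds for high-order methods (ref. 6), but there the algorithm is deterministic and uses fewer than $d$ points in all. Randomized lower bounds for quadratics are given in reference 7.

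On the algorithmic side, the optimal high-order rates come from Monteiro–Svaiter acceleration (refs. 8 and 9). Nesterov observed that convexity lets a second-order method attain a third-order rate, and error of order $n^{-5}$ after $n$ iterations is known up to logarithms (refs. 10 to 12). Reference 13 is a recent study of such superfast methods. Reference 14 treats the case in which Hessians are available only occasionally.

The following results are proved here for the class described in the summary.

1. Let $q=2s\ge4$, and let $d$ exceed a fixed power of $2n$. A randomized algorithm that makes $d^q/\mathrm{poly}(n)$ linear measurements in $n$ rounds leaves error at least of order $n^{-(3s-1)}$ on some convex polynomial of degree $q$ (theorem 5).
2. With $d^{2s-3}$ processors this rate is attained, up to a logarithm (theorem 8).
3. The parallel complexity is therefore determined for every polynomial number of processors, apart from the logarithm and a window of relative width $\mathrm{poly}(1/\varepsilon)$ below each odd power of $d$ (theorem 9).

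The first result is the main contribution. Its proof hides the chain of reference 6 under a small Gaussian tensor, as in the spiked tensor model (ref. 15). Likelihood-ratio arguments for adaptive measurements of spiked models were developed in references 16 and 17. They allow the information to grow by a fixed factor in each round, and so give only about $\log d$ rounds. Here that argument is combined with a bound on the derivative of the posterior density. The combination shows that most of the information gained cannot be used to aim later measurements, and the bound then survives for polynomially many rounds.

The upper bound combines the ideas of references 8 to 12 with iterative refinement (ref. 18). It is proved for completeness, as is the quadratic lower bound, and no priority is claimed for either.

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $\mathcal B$ | closed unit ball of $\mathbb R^d$ |
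| $B[v]$ | contraction of a symmetric tensor $B$ with a vector $v$ |
| $c,C$ | positive constants depending only on $q$, which may change between occurrences |
| $d,n,p$ | dimension, number of rounds, evaluations per round |
| $f^*,x^*,\hat x$ | minimum value, minimizer, output of an algorithm |
| $P_V$ | orthogonal projection onto $V$ |
| $q$ | even integer $2s$ |
| $\mathbb T$ | space of symmetric tensors of order $q$ on $\mathbb R^d$ |
| $\gamma$ | Gaussian measure $N(0,I/d)$ on $\mathbb R^d$ |
| $\langle\cdot,\cdot\rangle$, $\lvert\cdot\rvert$ | Euclidean (Frobenius) inner product and norm |
| $\lVert B\rVert$ | supremum of $\langle B,u_1\otimes\cdots\otimes u_k\rangle$ over unit vectors |

## THE PROBLEM AND A PARALLEL ALGORITHM

Let $\mathcal F_k$ be the set of convex $C^k$ functions on $\mathbb R^d$ that have a minimizer in $\mathcal B$ and satisfy

$$\|D^if(x)\|\le1\qquad(1\le i\le k,\ |x|\le3).$$

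Let $\mathcal F_\infty$ be the intersection of these classes.

In one round an algorithm chooses at most $p$ points of $\mathbb R^d$ and receives $f$ and $\nabla f$ at each. Its choices are measurable functions of earlier answers and a random seed. Let $T(d,p,\varepsilon)$ be the least number of rounds in which some algorithm achieves $f(\hat x)-f^*\le\varepsilon$ with probability at least $1/2$ for every $f\in\mathcal F_\infty$.

Fix an even $q\ge4$ and $f\in\mathcal F_q$. Given $y\in\mathcal B$, put $F(u)=f(u)+|u-y|^q$, and let $w(y)$ minimize $F$ over $\mathcal B$. At a point $x\in\mathcal B$, the role of the variable metric is played by

$$W(h)=\sum_{i=2}^{q-2}\frac{|\langle D^iF(x),h^{\otimes i}\rangle|}{i!}+|h|^q .$$

One cycle toward $w(y)$ consists of three steps.

**Step 1.** Evaluate $\nabla f$ at the points $x+\sigma\alpha$, where $\sigma>0$ is small and $\alpha$ runs over the nonnegative integer vectors with coordinate sum at most $q-3$. There are $\binom{d+q-3}{q-3}\le(2d)^{q-3}$ such points. For $q=4$ they form Straeter's stencil.

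**Step 2.** Interpolate these values by the unique vector polynomial of degree at most $q-3$. Use its coefficients in place of the derivatives of $f$ to form an approximation $\widetilde W$ of $W$. The Taylor remainder of $\nabla f$ on the stencil is $O(\sigma^{q-2})$. Hence $|\widetilde W(h)-W(h)|=O(\sigma)$ for $|h|\le2$, with a constant depending only on $d$ and $q$.

**Step 3.** Replace $x$ by $x+h$, where $h$ minimizes $\langle\nabla F(x),h\rangle+C_1\widetilde W(h)$ subject to $x+h\in\mathcal B$. The constant $C_1$ is fixed in the proof of theorem 7. This step requires no evaluations.

The cycles are organized into phases with $\Delta=1,\frac12,\frac14,\dots$, starting from $x=0$. At the start of a phase set $z=0$ and

$$\tau=\Delta^{2/(3q-2)},\qquad \lambda=\frac{\sqrt\tau}{8q},\qquad \eta=\frac{\tau\Delta}{256q^2}.$$

Then repeat the following $\lceil65q^2/\tau\rceil$ times.

- Put $y=(1-\tau)x+\tau z$. Run a separate sequence of cycles from $y$ to obtain $\hat w\in\mathcal B$ with $|\hat w-w(y)|\le\eta$.
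- If $f(\hat w)\le f(x)-\tau\Delta/8$, replace $x$ by $\hat w$.
- Otherwise, if $\hat w\ne y$, replace $z$ by the projection onto $\mathcal B$ of $z-\lambda(y-\hat w)/|y-\hat w|$.

## PROPERTIES OF THE MASKED CHAIN

This section constructs the random tensor behind the lower bound. Throughout, $q\ge4$.

The following standard facts are used (ref. 19).

- **Isoperimetry.** If a closed set has $\gamma$-measure at least $1/2$, the points at distance more than $\rho$ from it have measure at most $e^{-d\rho^2/2}$.
- **Poincaré inequality.** $\operatorname{Var}_\gamma\varphi\le d^{-1}\mathbb E|\nabla\varphi|^2$.
- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
- **Nets.** The unit sphere of a $k$-dimensional space has a $\delta$-net of at most $(1+2/\delta)^k$ points.

Define the Hermite tensors $H_k(a)=\mathbb E(a+\sqrt{-1}\,\xi)^{\otimes k}$, where $\xi\sim\gamma$, and write $H=H_q$. For a symmetric tensor $B$ of order $k$,

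$$\langle B,DH_k(a)v\rangle=k\langle B[v],H_{k-1}(a)\rangle,\qquad 
\mathbb E_{a\sim\gamma}\langle B,H_k(a)\rangle^2=k!\,d^{-k}|B|^2. \tag{1}$$

The first identity follows by differentiation. The second is the Wiener chaos isometry (ref. 20). For $k\le q$, expansion of the definition gives

$$|H_k(a)-a^{\otimes k}|\le Cd^{-1/2}(1+|a|)^k,\qquad 
|\langle B,H_k(a)\rangle|\le C\|B\|(1+|a|)^k. \tag{2}$$

The first bound uses $|\mathbb E\xi^{\otimes2l}|\le(2l-1)!!\,d^{-l/2}$. The second uses $|\langle B,H_k(a)\rangle|\le\|B\|\,\mathbb E(|a|+|\xi|)^k$. Consequently, on a ball of fixed radius, $H$ and its derivatives in unit directions have Euclidean norm at most $C$, and their inner products with any $B\in\mathbb T$ are at most $C\|B\|$.

Let $n\ge1$ and $0<\nu\le1$. Put

$$m=2n+3,\qquad \omega=c_0\nu^4/m^3,\qquad \rho=4m\omega^2/\nu ,$$

where $c_0>0$ is sufficiently small in terms of $q$. The constants $C$ in this section do not depend on $c_0$. Note that $\omega^2\le\rho\le1$.

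Let $e_1,\dots,e_m$ be independent with law $\gamma$, and let $G$ be an independent standard Gaussian element of $\mathbb T$. The *masked chain* is

$$Y=\sum_{j=1}^{m-1}H(a_j)+\frac{\nu}{\sqrt d}\,G,\qquad a_j=\frac{e_j-e_{j+1}}{\sqrt2}. \tag{3}$$

A deterministic observer is told $e_1$. In $n$ adaptive rounds it measures a total of at most $r$ inner products $\langle B,Y\rangle$, and then it outputs $\hat x\in\mathbb R^d$. Assume that

$$d\ge\omega^{-16},\qquad r\le\omega^{16}d^q. \tag{4}$$

Let $\Pi_t$ project onto the span of the tensors used in the first $t$ rounds, with $\Pi_0=0$ and $\Pi_{n+1}=\Pi_n$. For an orthonormal basis $B_i$ of its range, define a positive semidefinite matrix $\Sigma_t$ by

$$\langle v,\Sigma_tv\rangle=d^{1-q}\sum_i|B_i[v]|^2 .$$

Then $\operatorname{tr}\Sigma_t\le\omega^{16}d$.

Put $V_0=\{0\}$. For $1\le t\le n$, let $V_t$ be spanned by $V_{t-1}$ and the eigenvectors of $\Sigma_t$ with eigenvalue above $\omega^4$. Let $V_{n+1}$ be spanned by $V_n$ and $\hat x$. Write $U_t=V_t\cap V_{t-1}^\perp$. Then

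$$\dim U_t\le\omega^{12}d,\qquad \dim V_t\le\omega^8d,\qquad 
\langle v,\Sigma_tv\rangle\le\omega^4|v|^2\quad(v\perp V_t). \tag{5}$$

Both $\Pi_{t+1}$ and $V_{t+1}$ are determined after $t$ rounds.

Orthogonal components of a standard Gaussian are independent. By induction, given all the $e_j$ and the first $t-1$ rounds, the increment $G_t=(\Pi_t-\Pi_{t-1})G$ is standard Gaussian in the range of $\Pi_t-\Pi_{t-1}$.

**Theorem 1:** With probability at least $0.95$ the following event $\mathcal R$ occurs. The Gram matrix $\Gamma$ of $e_1,\dots,e_m$ satisfies $\|\Gamma-I\|\le\frac12$, the noise satisfies $\|G\|\le C\sqrt d$, and for all $t\le n$ and unit $v\perp V_t$,

$$\|\Pi_tG\|\le Cm\sqrt d,\qquad |(\Pi_tG)[v]|\le Cm\omega^2d^{(q-1)/2}.$$

**Proof:** Since $\mathbb E|\Gamma-I|^2=m(m+1)/d$, the first assertion fails with probability at most $4m(m+1)/d$.

For fixed unit vectors, $\langle G_t,u_1\otimes\cdots\otimes u_q\rangle$ is conditionally a centered normal variable of variance at most one. A union bound over a product of $1/(2q)$-nets gives $\|G_t\|\le C\sqrt d$, except with probability $e^{-d}$. The same argument applies to $G$.

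For a fixed unit $v\perp V_t$, the quantity $|G_t[v]|$ is 1-Lipschitz in $G_t$. By (5), its conditional second moment is at most $\omega^4d^{q-1}$. Concentration and a $\frac12$-net give

$$|G_t[v]|\le C\bigl(\omega^2d^{(q-1)/2}+\sqrt d\bigr)$$

for all such $v$, except with probability $e^{-d}$. The first term dominates because $q\ge4$. (This step fails for quadratics.) Summing the increments completes the proof, since the spaces $V_t$ increase. ∎

Let $\mathcal A_0$ be the certain event. For $1\le t\le n+1$, let $\mathcal A_t$ be the event that

$$|P_{U_t}e_j|\le\omega^3\quad(2t+1\le j\le m),\qquad 
|\Pi_tH(a_j)|\le\omega^2\quad(2t+1\le j<m).$$

These events say that the observer advances by at most two links per round.

Fix $t$ with $0\le t\le n$, and put $J=2t+1$. The *data* are $e_1,\dots,e_J$ together with the answers of the first $t$ rounds. The *hidden vectors* are $e_{J+1},\dots,e_m$. Define

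$$S=\sum_{j\ge J}H(a_j),\qquad 
Z=\Pi_t\Bigl(Y-\sum_{j<J}H(a_j)\Bigr)=\Pi_tS+\frac\nu{\sqrt d}\Pi_tG .$$

The tensor $Z$ is a function of the data. On $\mathcal A_t$ one has $|\Pi_tS|\le m\omega^2$. Hence, for a suitable constant $C_2$, on $\mathcal R\cap\mathcal A_t$ the data satisfy

$$|e_J|\le2,\qquad\|Z\|\le C_2m,\qquad 
|Z[v]|\le C_2m\omega^2d^{(q-2)/2}\quad(v\perp V_t,\ |v|=1). \tag{6}$$

Data satisfying (6) are called *regular*. The next theorem describes a fresh Gaussian vector, independent of the data.

**Theorem 2:** Fix regular data and a unit vector $v\perp V_t$. Each of the following inequalities holds for all $a$ outside a set of $\gamma$-measure at most $e^{-d\rho^2/2}$:

$$|\langle Z,DH(a)v\rangle|\le Cm\rho^2, \tag{7}$$

$$|\Pi_tDH(a)v|\le C\rho, \tag{8}$$

$$|\Pi_{t+1}H(a)|\le C\bigl(|P_{V_{t+1}}a|+\rho^2\bigr). \tag{9}$$

**Proof:** In each case Markov's inequality will supply a closed set of points $g$, of measure at least $1/2$, on which $|g|\le3$ and certain bounds hold. By isoperimetry it then suffices to treat $a=g+h$, with $g$ in that set and $|h|\le\rho$.

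For (7), let $\varphi(a)=\langle Z,DH(a)v\rangle$. Equations (1) and (6) give

$$\mathbb E\varphi^2\le Cm^2\omega^4/d,\qquad \mathbb E|\nabla\varphi|^2\le Cm^2\omega^4 .$$

Choose the set so that $|\varphi(g)|\le Cm\omega^2d^{-1/2}$ and $|\nabla\varphi(g)|\le Cm\omega^2$. On the ball of radius four, $\|D^2\varphi\|\le C\|Z\|\le Cm$. Taylor's theorem gives

$$|\varphi(a)|\le Cm(\omega^2d^{-1/2}+\omega^2\rho+\rho^2)\le Cm\rho^2 .$$

For (8), equations (1) and (5) give

$$\mathbb E|\Pi_tDH(g)v|^2=q\,q!\,\langle v,\Sigma_tv\rangle\le C\omega^4 .$$

The map $a\mapsto\Pi_tDH(a)v$ is $C$-Lipschitz on the ball of radius four. Its norm at $g+h$ is therefore at most $C(\omega^2+\rho)\le C\rho$.

For (9), omit the subscript $t+1$ and consider the matrix with entries

$$Q_{ik}(g)=\langle\Pi\,\partial_iH(g),\partial_kH(g)\rangle .$$

By (1), $\mathbb EQ=q\,q!\,\Sigma$. Let $b_i$ denote the coordinate vectors. The tensors $b_i\otimes b_l\otimes H_{q-2}(g)$ are mutually orthogonal, so Bessel's inequality gives

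$$\sum_{i,l}\langle\partial_i\partial_lH,B\rangle^2\le C|H_{q-2}|^2|B|^2\qquad(B\in\mathbb T).$$

Apply the Poincaré inequality to each entry of $Q$. The result is

$$\mathbb E|Q-\mathbb EQ|^2\le\frac Cd\sum_k\mathbb E\bigl[|H_{q-2}|^2|\Pi\partial_kH|^2\bigr]
\le\frac Cd\sum_k\sqrt{\Sigma_{kk}}\le C\sqrt{\frac{\operatorname{tr}\Sigma}d}\le C\omega^8 .$$

In the second inequality, one factor $|\Pi\partial_kH|$ was bounded by $|\partial_kH|$, and then Cauchy–Schwarz and (2) were used.

Also, $\mathbb E|\Pi H(g)|^2\le q!\,\omega^{16}$ and $\mathbb E|P_Vg|^2\le\omega^8$. By (5), the set can therefore be chosen so that

$$|\Pi H(g)|+|P_Vg|\le C\omega^4,\qquad |\Pi DH(g)u|\le C\omega^2|u|\quad(u\perp V).$$

Split $h$ into its components in $V$ and $V^\perp$. Taylor's theorem gives

$$|\Pi H(a)|\le C\bigl(\omega^4+|P_Vh|+\omega^2\rho+\rho^2\bigr).$$

Since $|P_Vh|\le|P_Va|+C\omega^4$, inequality (9) follows. ∎

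The actual hidden vectors are not independent of the data. Their dependence is controlled as follows. Put $K=dm^2\omega^4/\nu^2$, so that $d\rho^2/2=8K$. For fixed data, define a function of the hidden vectors by

$$\Phi=\frac d2\sum_{j>J}|e_j|^2+\frac d{\nu^2}\Bigl(\frac12|\Pi_tS|^2-\langle Z,S\rangle\Bigr).$$

**Theorem 3:**

(a) Let $\mathcal E$ be an event depending on the data and the hidden vectors. Suppose that, for every value of the data, its section has measure at most $\delta$ under the product of the measures $\gamma$. Then $\mathbb P(\mathcal E\cap\mathcal A_t)\le\sqrt\delta\,e^{K/2}$.

(b) Fix regular data, an index $j>J$, and a unit vector $v$. Let $\partial$ denote differentiation with respect to $e_j$ in the direction $v$. Given the data, the probability that all hidden vectors have norm at most two and $\partial\Phi>\omega^4d$ is at most $e^{-\omega^9d}$.

**Proof:** Let $\mathbb P_0$ be the joint law of the data and hidden vectors when the observer is answered from $Y-S$ instead of $Y$. Under $\mathbb P_0$ the hidden vectors are independent of the data. Multiplying the Gaussian densities of the successive increments shows that the true law has density

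$$L(S)=\exp\Bigl\{\frac d{\nu^2}\Bigl(\langle Z,S\rangle-\frac12|\Pi_tS|^2\Bigr)\Bigr\}$$

with respect to $\mathbb P_0$. The same formula with $2S$ in place of $S$ is also a probability density. On $\mathcal A_t$,

$$L(S)^2=L(2S)\exp\bigl(d|\Pi_tS|^2/\nu^2\bigr)\le e^KL(2S).$$

Since $\mathbb P_0(\mathcal E)\le\delta$, Cauchy–Schwarz proves (a).

By Bayes' rule, the conditional density of the hidden vectors is proportional to $e^{-\Phi}$. Where all of them have norm at most three, (2) and (6) give

$$\partial^2\Phi=d+\frac d{\nu^2}\bigl(|\Pi_t\partial S|^2+\langle\Pi_tS,\partial^2S\rangle-\langle Z,\partial^2S\rangle\bigr)\le M,\qquad M=\frac{Cmd}{\nu^2}.$$

On the set described in (b), translate $e_j$ by $-(\omega^4d/M)v$, a vector of length at most one. This lowers $\Phi$ by at least $\omega^8d^2/(2M)$, which exceeds $\omega^9d$ when $c_0$ is small. Translation preserves Lebesgue measure, and the translated set has conditional probability at most one. This proves (b). ∎

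**Theorem 4:** Under assumption (4), with probability at least $0.9$ the event $\mathcal R$ occurs and

$$|\langle e_m,\hat x\rangle|\le m\omega^3|\hat x| .$$

**Proof:** Fix $t\le n$. The first task is to bound the probability that $\mathcal R,\mathcal A_0,\dots,\mathcal A_t$ occur and $\mathcal A_{t+1}$ fails.

Choose, as a function of the data, a $\frac12$-net $\mathcal N$ of the unit sphere of $U_{t+1}$. It has at most $5^{\omega^{12}d}$ elements, all orthogonal to $V_t$.

Let $\mathcal E$ be the event that the data are regular and one of (7) to (9) fails at some $a=a_j$ with $j>J$, where $v$ ranges over $\mathcal N$ in (7) and (8). Under the product measure each such $a_j$ has law $\gamma$. By theorem 2, the sections of $\mathcal E$ have measure at most

$$3m\,5^{\omega^{12}d}e^{-8K}\le e^{-7K}.$$

Theorem 3(a) gives $\mathbb P(\mathcal E\cap\mathcal A_t)\le e^{-3K}$. By theorem 3(b), one may also assume that $\partial\Phi\le\omega^4d$ for all $j>J$ and $v\in\mathcal N$. This discards probability at most

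$$m\,5^{\omega^{12}d}e^{-\omega^9d}\le e^{-\omega^{10}d}.$$

Outside these exceptional events, let $j\ge J+2$ and $v\in\mathcal N$. Then

$$\partial S=\bigl(DH(a_j)v-DH(a_{j-1})v\bigr)/\sqrt2,$$

with the first term absent when $j=m$. Both indices exceed $J$, so (7) and (8) apply. The definition of $\Phi$ now gives

$$\langle v,e_j\rangle=\frac{\partial\Phi}d+\frac{\langle Z,\partial S\rangle-\langle\Pi_tS,\Pi_t\partial S\rangle}{\nu^2}
\le\omega^4+\frac{Cm\rho^2}{\nu^2}\le\frac{Cm^3\omega^4}{\nu^4}\le\frac{\omega^3}2 .$$

Hence $|P_{U_{t+1}}e_j|\le\omega^3$. Together with the earlier events, this gives $|P_{V_{t+1}}a_j|\le m\omega^3$ for $J+2\le j<m$. By (9),

$$|\Pi_{t+1}H(a_j)|\le C(m\omega^3+\rho^2)\le\omega^2 .$$

Thus $\mathcal A_{t+1}$ occurs.

The exceptional probabilities total at most $(n+1)(e^{-3K}+e^{-\omega^{10}d})$, which is below $0.05$ by (4). When all the events $\mathcal A_t$ occur, $|P_{V_{n+1}}e_m|\le m\omega^3$. The theorem follows because $\hat x\in V_{n+1}$. ∎

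## CONVERGENCE RESULTS

A *linear measurement* of a polynomial is the value of a linear functional of its coefficients. A function value and a gradient together amount to $d+1$ such measurements.

**Theorem 5:** Let $q=2s\ge4$. There are constants $c,\kappa>0$, depending only on $q$, with the following property. Suppose that

$$n\ge1,\qquad d\ge(2n)^\kappa,\qquad r\le d^q/(2n)^\kappa .$$

For every randomized algorithm that makes a total of at most $r$ linear measurements in $n$ adaptive rounds, there is a convex polynomial $f\in\mathcal F_\infty$ of degree $q$ such that

$$f(\hat x)-f^*\ge c\,n^{-(3s-1)}$$

with probability at least $0.9$.

**Proof:** Call an instance of (3) *valid* if it satisfies the bounds on $\Gamma$ and $\|G\|$ in theorem 1. Validity does not depend on the algorithm. By (2) and (4), a valid instance satisfies

$$\Bigl\|Y-\sum_ja_j^{\otimes q}\Bigr\|\le C\nu+Cmd^{-1/2}\le C_0\nu,$$

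where $C_0\ge1$ depends only on $q$. Choose $\nu$ so that

$$3C_0\nu=2^{-7s}m^{1-3s}.$$

Then $\omega^{-16}\le(2n)^\kappa$ for a suitable $\kappa$, so the hypotheses imply (4).

Put $\beta=1/(4\sqrt m)$ and

$$f_0(x)=2^{-s}\bigl(\beta-\langle e_1,x\rangle\bigr)^q+\langle Y,x^{\otimes q}\rangle+qC_0\nu|x|^q .$$

Given $e_1$, a linear measurement of $f_0$ can be computed from one inner product with $Y$. Theorem 4 therefore applies to the algorithm for each fixed seed.

For a valid instance, write

$$f_0(x)=2^{-s}\Bigl[\bigl(\beta-\langle e_1,x\rangle\bigr)^q+\sum_{j<m}\langle e_j-e_{j+1},x\rangle^q\Bigr]+\psi(x). \tag{10}$$

The remainder satisfies

$$C_0\nu|x|^q\le\psi(x)\le(q+1)C_0\nu|x|^q,\qquad 
D^2\psi(x)\succeq\bigl(q^2-q(q-1)\bigr)C_0\nu|x|^{q-2}I .$$

Hence $f_0$ is convex and coercive.

The bound on $\Gamma$ supplies a point $x^\circ$ with $\langle e_j,x^\circ\rangle=\beta$ for all $j$ and $|x^\circ|^2\le2m\beta^2=1/8$. Thus

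$$\min f_0\le(q+1)8^{-s}C_0\nu\le C_0\nu,$$

and the lower bound on $\psi$ places every minimizer in $\mathcal B$.

The bound on $\Gamma$ also gives $\sum_j\langle a_j,u\rangle^2\le3|u|^2$. Hölder's inequality then gives $\|Y\|\le C$. All derivatives of $f_0$ are therefore bounded by a constant $C_3$ on the ball of radius three, and $f=f_0/C_3$ belongs to $\mathcal F_\infty$.

Suppose now that the conclusion of theorem 4 holds. If $|\hat x|\ge2$, then $f_0(\hat x)\ge2^qC_0\nu\ge3C_0\nu$. Otherwise $|\langle e_m,\hat x\rangle|\le2m\omega^3\le\beta/2$. The $m$ differences in (10) then sum to at least $\beta/2$, and Jensen's inequality gives

$$f_0(\hat x)\ge2^{-s}m\Bigl(\frac\beta{2m}\Bigr)^q=3C_0\nu .$$

In either case $f(\hat x)-f^*\ge2C_0\nu/C_3\ge c\,n^{1-3s}$.

For each seed, the instance is valid and this error occurs with probability at least $0.9$. By Fubini's theorem, some fixed valid instance produces this error with probability at least $0.9$ over the seed. ∎

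**Theorem 6:** There are absolute constants $c,C>0$ with the following property. If $n\ge1$ and $d\ge Cpn^4$, every randomized algorithm with $n$ rounds of $p$ evaluations has error at least $cn^{-2}$, with probability at least $0.9$, on some quadratic in $\mathcal F_\infty$.

**Proof:** In this proof let $m=n+2$. Use $m$ blocks of variables, each of dimension $d'=\lfloor d/m\rfloor$. Fix a unit vector $u_1$, take independent Haar orthogonal matrices $O_j$, and put $u_{j+1}=O_ju_j$. Define

$$f_0(x)=|x_1-u_1/\sqrt m|^2+\sum_{j<m}|x_{j+1}-O_jx_j|^2 .$$

Then $f_0/32\in\mathcal F_\infty$ and $\min f_0=0$. Telescoping and Cauchy–Schwarz give $f_0(x)\ge|x_m-u_m/\sqrt m|^2/m$.

For each query, reveal all the vectors $O_jx_j$ and $O_j^{T}x_{j+1}$, which determine the answer. After $t$ rounds, $O_j$ is known on a subspace $L_j^t$ of dimension at most $k=2pn$. Conditionally, the matrices are independent and uniform among the orthogonal extensions of the known maps.

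Put $L_m^{n+1}=\operatorname{span}(\hat x_m)$. Let $\delta_t$ be the length of the projection of $u_{t+1}$ onto $L_{t+1}^t$, so that $\delta_0=0$.

Condition on the first $t$ rounds and on all matrices except $O_{t+1}$. This fixes $u_{t+1}$ and $L_{t+2}^{t+1}$. The component of $u_{t+1}$ orthogonal to $L_{t+1}^t$ is mapped by $O_{t+1}$ to a uniformly random direction in a space of dimension at least $d'-k$. Therefore

$$\mathbb E\delta_{t+1}\le\mathbb E\delta_t+\sqrt{k/(d'-k)} .$$

For large $C$ this gives $\mathbb E\delta_{n+1}\le1/20$. With probability at least $0.9$, one has $\delta_{n+1}\le1/2$ and hence $f_0(\hat x)\ge3/(4m^2)$. Fubini's theorem completes the proof. ∎

The next two theorems analyze the algorithm defined earlier.

**Theorem 7:** Let $q\ge4$ be even, $f\in\mathcal F_q$, $y\in\mathcal B$, and $0<\eta<\frac12$. If $\sigma$ is sufficiently small in terms of $d,q,\eta$, then $C\log(1/\eta)$ cycles started from $y$ give a point within $\eta$ of $w(y)$.

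**Proof:** Let $x,x+h\in\mathcal B$, and put

$$R(h)=F(x+h)-F(x)-\langle\nabla F(x),h\rangle .$$

Write $c_i=\langle D^iF(x),h^{\otimes i}\rangle/i!$. For $|\theta|\le1$,

$$\Bigl|R(\theta h)-\sum_{i=2}^{q-1}c_i\theta^i\Bigr|\le C|h|^q .$$

By convexity, $R(h)\le R(h)+R(-h)$. The odd terms cancel in this sum, so $R(h)\le CW(h)$.

Conversely, $0\le R(\theta h)\le R(h)$ for $0\le\theta\le1$. Equivalence of norms on polynomials of degree below $q$ gives $|c_i|\le C(R(h)+|h|^q)$. The regularizing term gives

$$R(h)\ge q|h|^2\int_0^1(1-\theta)\,|x-y+\theta h|^{q-2}\,d\theta\ge c|h|^q . \tag{11}$$

Thus $C_1^{-1}W\le R\le C_1W$ for some $C_1\ge1$. This is the constant used in step 3.

Suppose that $|\widetilde W-W|\le\zeta$. Compare the chosen step with $\theta h^*$, where $h^*=w(y)-x$ and $\theta=C_1^{-2}$. Since $W(\theta h^*)\le\theta^2W(h^*)$, the change in $F$ is at most

$$\theta\langle\nabla F(x),h^*\rangle+C_1^2\theta^2R(h^*)+2C_1\zeta
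=-\theta\bigl(F(x)-F(w(y))\bigr)+2C_1\zeta .$$

The initial gap is at most two. Taking $\zeta$ to be a small multiple of $\eta^q$ makes the gap at most $c\eta^q$ after $C\log(1/\eta)$ cycles. Inequality (11) at $w(y)$, together with first-order optimality, converts this gap into the stated distance. ∎

**Theorem 8:** Let $q=2s\ge4$, $p\ge d^{q-3}$, and $0<\varepsilon<\frac12$. For every $f\in\mathcal F_q$, the deterministic algorithm above attains error at most $\varepsilon$ in $C\varepsilon^{-1/(3s-1)}\log(1/\varepsilon)$ rounds.

**Proof:** Initially $f(0)-f^*\le1$. Suppose that a phase starts with error at most $\Delta$ and ends with error above $\Delta/2$. Since $f(x)$ never increases, the error exceeds $\Delta/2$ throughout, and $x$ is replaced at most $4/\tau$ times.

Consider a repetition in which $x$ is not replaced. Write $w=w(y)$ and $\ell=|y-w|$. Since $f$ is 1-Lipschitz on $\mathcal B$, one has $f(w)>f(x)-\tau\Delta/4$. The point $u=(1-\tau)x+\tau x^*$ satisfies $f(u)\le f(x)-\tau\Delta/2$. Optimality of $w$ gives

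$$f(u)\ge f(w)+q\ell^{q-2}\langle y-w,u-w\rangle .$$

Thus $\ell>0$. Substituting $u-w=(y-w)-\tau(z-x^*)$ and putting $v=(y-w)/\ell$ gives

$$\langle v,z-x^*\rangle\ge\frac\ell\tau+\frac\Delta{4q\ell^{q-1}}\ge\frac{\sqrt\tau}{4q}=2\lambda .$$

For the last inequality, use the first term when $\ell\ge\tau^{3/2}$ and the second otherwise.

The left side is at most two, so $\ell\ge\Delta/(8q)$. The computed unit direction therefore differs from $v$ by at most $2\eta/\ell\le\lambda/2$. Its inner product with $z-x^*$ is at least $\lambda$, so the update decreases $|z-x^*|^2$ by at least $\lambda^2$.

There are at most $\lambda^{-2}=64q^2/\tau$ such repetitions. Since $64q^2+4<65q^2$, this contradicts the length of the phase. Each phase therefore halves the error bound.

A cycle takes at most $2^{q-3}$ rounds. Theorem 7 and summation over the phases give the result, because $2/(3q-2)=1/(3s-1)$. ∎

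**Theorem 9:** For every integer $s\ge1$ there are constants $c,C>0$ such that, whenever $0<\varepsilon\le c$ and

$$d^{2s-3}\le p\le\varepsilon^Cd^{2s-1},$$

the optimal number of rounds satisfies

$$c\,\varepsilon^{-1/(3s-1)}\le T(d,p,\varepsilon)\le C\,\varepsilon^{-1/(3s-1)}\log(1/\varepsilon).$$

The lower bound already holds on the polynomials of degree $2s$ in $\mathcal F_\infty$. The upper bound holds deterministically on all of $\mathcal F_{2s}$.

**Proof:** For $s\ge2$ the upper bound is theorem 8. For $s=1$ it follows from the accelerated projected gradient method, whose error after $n$ steps on $\mathcal F_2$ is $O(n^{-2})$ (ref. 21).

For the lower bound take $n=\lfloor c'\varepsilon^{-1/(3s-1)}\rfloor$. Choose $c'$ so small that the error in theorem 5 or 6 exceeds $\varepsilon$ and $2n\le1/\varepsilon$.

If $s\ge2$, the hypotheses give $d\ge\varepsilon^{-C/2}$, and the number of measurements is at most $np(d+1)\le2n\varepsilon^Cd^{2s}$. Theorem 5 applies once $C$ is large. If $s=1$, then $d\ge p\varepsilon^{-C}$, and theorem 6 applies. ∎

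**Corollary:** Let $q=2s\ge4$. Every convex polynomial of degree at most $q$ that has a minimizer can be minimized exactly after one round with $p=\binom{d+q-1}{q-1}$. Conversely, let $c,\kappa$ be as in theorem 5, and let $d\ge(2n)^\kappa$. An $n$-round algorithm that attains error below $cn^{-(3s-1)}$, with probability at least $1/2$, on every polynomial of degree $q$ in $\mathcal F_\infty$ must have

$$p>d^{q-1}/(2n)^{\kappa+1}.$$

**Proof:** The gradient is a polynomial of degree at most $q-1$ and is recovered by interpolation. The converse is theorem 5 with $r\le2npd$. ∎

## EXAMPLE PROBLEMS AND RESULTS

Table 1 lists the first four cases of theorem 9. The constant $C$ depends on the row, and the logarithmic factor is omitted.

TABLE 1.- OPTIMAL NUMBER OF ROUNDS

| Processors | Rounds | Degree of hard polynomial |
|---|---|---|
| $1\le p\le\varepsilon^Cd$ | $\varepsilon^{-1/2}$ | 2 |
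| $d\le p\le\varepsilon^Cd^3$ | $\varepsilon^{-1/5}$ | 4 |
| $d^3\le p\le\varepsilon^Cd^5$ | $\varepsilon^{-1/8}$ | 6 |
| $d^5\le p\le\varepsilon^Cd^7$ | $\varepsilon^{-1/11}$ | 8 |

Convex quartics form the first case beyond Straeter's theorem. Fix $0<\delta<2$, and let $d$ exceed a sufficiently large power of $1/\varepsilon$, depending on $\delta$. In the worst case over the quartics in $\mathcal F_\infty$, increasing the number of processors from $d$ to $d^{3-\delta}$ saves at most a logarithmic factor. With about $d^3/6$ processors, one round suffices.

Theorem 5 also covers methods that are given higher derivatives directly. All derivatives through order three at one point amount to $O(d^3)$ measurements. Thus, for $0<\delta\le1$ and in the same range of dimensions, a randomized method that obtains them at $d^{1-\delta}$ points per round still needs order $\varepsilon^{-1/5}$ rounds on convex quartics.

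## CONCLUDING REMARKS

For convex functions with uniformly bounded derivatives in high dimension, the choice $p=d$ in the parallel variable metric method is the first of a sequence of thresholds at the odd powers of $d$. Between consecutive thresholds, additional processors do not improve the exponent of convergence, even with randomization. For convex polynomials of fixed even degree $q\ge4$, exact minimization in a bounded number of rounds requires the same order of evaluations as interpolation.

The constant $\kappa$ produced by the proof is large, so the lower bound says little about moderate dimensions. The logarithmic factor and the windows $\varepsilon^Cd^{2s-1}<p<d^{2s-1}$ are not resolved. Only evaluation rounds have been counted, and no bound is claimed for the arithmetic cost of step 3.
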